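\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The CEO Problem with Focal Loss and Beyond:\\ Only the Log Loss Makes a Finite-Letter Berger--Tung Bound Tight for All Sources}
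\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the log loss, the Berger--Tung inner bound is tight for every finite-alphabet CEO problem. This work shows that no other loss has this property, even if the target is binary and even if the bound is applied to blocks of any fixed length. Precisely, consider a finite-valued per-symbol loss whose Bayes risk is not a multiple of the entropy plus an affine function. Then, for every $m$, the $m$-letter Berger--Tung bound fails for some CEO problem with at most three encoders. This covers the focal loss with any positive focus parameter and the log loss with unequal class weights. The same method shows that the bound fails for the doubly symmetric binary source under Hamming distortion, for every sufficiently small crossover probability $\eps$. When one of the two sources is reconstructed, the worst-case rate loss is of exact order $\eps\log(1/\eps)$, and it keeps this order for all $m\le \eps^{-(1-\zeta)}$ with fixed $\zeta\in(0,1)$.
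\end{abstract}

\section{Introduction}
In the CEO problem~\cite{BZV}, several encoders compress conditionally independent observations of a target $X$, and a decoder uses their messages to estimate $X$. The standard scheme, due to Berger~\cite{Berger} and Tung~\cite{Tung}, quantizes each observation separately and bins the results. Courtade and Weissman~\cite{CW} proved that it is optimal for all finite-alphabet sources and any number of encoders when the decoder outputs a distribution that is scored by the \emph{log loss}.

Classifiers are often scored differently. Dytso and Cardone~\cite{DC} recently brought into rate-distortion theory the following loss, which was designed for imbalanced binary labels~\cite{Lin}.

\begin{definition}[Focal loss]\label{def:focal}
Let $\cX$ be finite, $\omega:\cX\to(0,\infty)$, and $\gamma\ge0$. The focal loss of a probability mass function $\hat P$ on the outcome $x$ is\footnote{All logarithms are natural.}
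\begin{equation}
\sfd(x;\hat P)=\omega(x)\big(1-\hat P(x)\big)^\gamma\log\frac1{\hat P(x)}.
\end{equation}
\end{definition}

In~\cite{DC}, the loss is applied to a whole block, and the focus parameter $\gamma$ turns out to have no asymptotic effect. The CEO version is proposed there as an open direction. We study it with each symbol scored separately, as in classification and in the classical CEO problem.

One might hope that the log loss solution survives when $\gamma$ is small, or when the target is binary, or when the Berger--Tung scheme may act on blocks of a fixed number of symbols. We show that it survives in none of these cases. The obstruction is present for every loss that is not equivalent to the log loss.

\subsection{Literature Review}
The Berger--Tung bound is tight for the quadratic Gaussian CEO problem~\cite{Oohama,PTR}, and it gives the sum rate of the binary erasure CEO problem~\cite{WA}. Chen, Sun, and Xu~\cite{CSX1} recently proved tightness for two-terminal coding of a full-support finite source pair under Hamming-type distortions, below a source-dependent distortion threshold. For the doubly symmetric binary source with equal Hamming distortions, they found the sum rate in a large part of the parameter range~\cite{CSX2}. The version of the bound in which one encoder is only a helper goes back to~\cite{BHOTW}.

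K\"orner and Marton~\cite{KM} beat the bound with linear codes when the decoder wants a modulo-two sum. Wagner, Kelly, and Altu\u{g}~\cite{WKA} beat it by exploiting a common component of the observations, and showed by continuity that the gain persists for nearly common components. Shirani and Pradhan~\cite{SP} obtained explicit inner bounds for the latter case by running the same finite-length quantizer at both encoders. These two works are the closest to ours, and we borrow the shared quantizer from them. In their binary one-help-one example, one encoder sees two bits and the other sees, exactly or nearly, one of them. A binary target has no such proper component. We are not aware of a published counterexample for a CEO problem with a binary target, or for the doubly symmetric binary source under Hamming distortion.

The log loss was characterized through a data processing axiom in~\cite{Jiao}, for alphabets with at least three symbols. Analytic properties of the focal loss are studied in~\cite{SCD}.

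\subsection{Paper Contributions and Outline}
We consider finite source alphabets and finite-valued per-symbol losses. There are two main results.
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:main}: unless the Bayes risk is a multiple of the entropy up to an affine term, for every $m$ there is a CEO problem with at most three encoders for which the $m$-letter Berger--Tung bound is not tight. This holds on every target alphabet with at least two symbols. The source depends on the loss and on $m$.
\item Theorem~\ref{thm:dsbs}: let a uniform bit be reconstructed under Hamming distortion, with one encoder seeing the bit and a helper seeing it through a binary symmetric channel with small crossover probability $\eps$. The worst-case excess rate of the $m$-letter bound is $\Theta(\eps\log(1/\eps))$ for all $m\le\eps^{-(1-\zeta)}$, where $\zeta\in(0,1)$ is fixed.
\end{itemize}
Section~\ref{sec:def} sets up the problem. Section~\ref{sec:conv} bounds what Berger--Tung coding can do, and Section~\ref{sec:ach} gives a scheme that does better. Section~\ref{sec:main} combines the two and treats the focal and Hamming losses. Section~\ref{sec:concl} lists open questions.

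\section{Definitions and Preliminaries}\label{sec:def}
We write $h$ for the binary entropy function, $\sigma(z)=1/(1+e^{-z})$, and $q*\theta=q(1-\theta)+\theta(1-q)$. The Hamming weight of a binary vector $x$ is $|x|$, the zero vector is $\bz$, and the $j$th unit vector is $e_j$. The block $X^m$ without its $j$th entry is $X_{\setminus j}$.

A \emph{loss} is a function $\sfd:\cX\times\hat\cX\to[0,\infty)$, where $2\le|\cX|<\infty$ and $\hat\cX$ is any non-empty set. Its \emph{Bayes risk} is
\begin{equation}
\Phi(P)=\inf_{\hat x\in\hat\cX}\sum_{x}P(x)\,\sfd(x;\hat x).
\end{equation}
It is concave and upper semicontinuous, hence continuous on the simplex~\cite[Thm.~10.2]{Rock}. For the focal and log losses, we let $\hat\cX$ consist of the strictly positive distributions, which does not change $\Phi$. Subtracting $\inf_{\hat x}\sfd(x;\hat x)$ from $\sfd(x;\cdot)$ only shifts all distortions by a constant. We therefore assume that $\Phi$ vanishes on point masses.

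\begin{definition}
A loss is \emph{logarithmic} if $\Phi=cH$ for some $c\ge0$, where $H$ is the Shannon entropy.
\end{definition}

For any function $F$ on the simplex, let $F(X|W)=\bbE[F(P_{X|W}(\cdot|W))]$. By concavity, further conditioning cannot increase $\Phi(X|W)$. When $\cX=\{0,1\}$, we identify a distribution with its mass at $1$ and write $\phi:[0,1]\to[0,\infty)$ for the Bayes risk.

A \emph{CEO problem} with $N$ encoders is given by a memoryless source with law $P_X\prod_{i=1}^NP_{Y_i|X}$ on finite alphabets. At blocklength $n$, encoder $i$ maps $Y_i^n$ to one of at most $e^{nR_i}$ messages, and the decoder maps the messages to $\hat X^n$. The region $\cR$ is the closure of the set of tuples $(R_1,\dots,R_N,D)$ for which some code satisfies $\frac1n\sum_j\bbE[\sfd(X_j;\hat X_j)]\le D$.

\begin{definition}
The \emph{$m$-letter Berger--Tung region} $\cB_m$ is the closure of the set of tuples such that
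\begin{align}
m\sum_{i\in\cA}R_i&\ge I(Y^m_{\cA};U_{\cA}|U_{\cA^c},T),\qquad \cA\subseteq\{1,\dots,N\},\label{eq:BTrate}\\
mD&\ge\sum_{j=1}^m\Phi(X_j|U_1,\dots,U_N,T),\label{eq:BTdist}
\end{align}
for some finite-valued $T$ independent of the source and finite-valued $U_1,\dots,U_N$ drawn according to $\prod_iP_{U_i|Y_i^m,T}$.
\end{definition}

We use two known facts. First, the Berger--Tung theorem (see~\cite{WA} for $N$ encoders), applied to blocks, gives $\cB_1\subseteq\cB_m\subseteq\cR$. Second, under the log loss, $\cB_1=\cR$ for every CEO problem~\cite[Thm.~3 and App.~B]{CW}. Both $\cR$ and $\cB_m$ depend on the loss only through $\Phi$, so the second fact holds for all logarithmic losses.

\section{Converse}\label{sec:conv}
The bounds of this section apply to $\cB_m$, not to $\cR$. Here and in Section~\ref{sec:ach}, the target $X$ is binary. Encoder~1 observes $X$, encoder~2 observes a binary $Y$, and encoder~3 observes a variable $S$ that is conditionally independent of $Y$ given $X$. The rate $R_3$ is not charged, so $S$ acts as decoder side information. If $S$ is constant, encoder~3 is removed. For a multiplier $\lambda>0$, we write
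\begin{equation}
G=\lambda\phi-h.
\end{equation}

\subsection{Auxiliary Results}
\begin{lemma}\label{lem:BT}
If \eqref{eq:BTrate} and \eqref{eq:BTdist} hold with $U_1=U$ and $U_2=V$, then
\begin{align}
mR_1&\ge I(X^m;U|V,S^m,T),\\
m(R_1+R_2)&\ge I(X^m;U,V|S^m,T)+I(Y^m;V|X^m,T),\\
mD&\ge\textstyle\sum_j\phi(X_j|U,V,S^m,T).
\end{align}
\end{lemma}
\begin{proof}
Condition on $T$. For $\cA=\{1\}$ and $\cA=\{1,2\}$, the right side of \eqref{eq:BTrate} equals $H(U|V,U_3)-H(U|X^m)$ and $H(U,V|U_3)-H(U|X^m)-H(V|Y^m)$, respectively. Since $U_3$ is a degraded version of $S^m$, replacing it by $S^m$ does not increase these quantities or the right side of \eqref{eq:BTdist}. The claim follows from $H(V|Y^m)=H(V|X^m)-I(Y^m;V|X^m)$ and the conditional independence of $U$, $V$, and $S^m$ given $X^m$.
\end{proof}

We only bound linear functions of $(R_1,R_2,D)$. It is thus enough to treat each value of $T$ separately, and we drop $T$ for the rest of this section.

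Let $X$ be uniform. Let $S$ take finitely many real values, with
\begin{equation}
P_{S|X}(s|1)=\nu(s)e^{s/2},\qquad P_{S|X}(s|0)=\nu(s)e^{-s/2},
\end{equation}
for an even function $\nu$. Thus, $S$ equals its own log-likelihood ratio. For $F:[0,1]\to\mathbb R$, put $\hat F(z)=2\cosh(z/2)F(\sigma(z))$, and let $\Gamma(\ell)=\sum_s\nu(s)\hat G(\ell+s)$. Given $L>0$, set $p=e^{-L}$ and define
\begin{equation}
f_1(t)=e^{(L+t)/2}\,\Gamma(L-t),\qquad f_0(t)=e^{(L+t)/2}\,\Gamma(t-L),\qquad t\le L,
\end{equation}
with $f_x(-\infty)=0$. Suppose that $W$ is conditionally independent of $S$ given $X$. Let $\ell_w=\log\frac{P(w|1)}{P(w|0)}$ and $x_w=1\{\ell_w\ge0\}$. Then
\begin{equation}\label{eq:identity}
G(X|W,S)=\frac p2\sum_wP(w|x_w)\,f_{x_w}(L-|\ell_w|).
\end{equation}
Indeed, if $\ell_w$ is finite, the pair $(w,s)$ has posterior $\sigma(\ell_w+s)$ and probability $P(w|x_w)e^{-|\ell_w|/2}\nu(s)\cosh\frac{\ell_w+s}2$. If $\ell_w$ is infinite, then $w$ contributes zero to both sides.

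\begin{definition}\label{def:adm}
A family of pairs $(\nu,\lambda)$, indexed by an unbounded set of values of $L$, is \emph{admissible} if there are constants $0<a\le1\le b$ such that, for all large $L$ and both $x\in\{0,1\}$:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $f_x(t)\ge ae^{3t/4}-be^{t/2}$ for all $t\le L$;
\item $g_x:=-\inf_tf_x(t)\ge a$;
\item $\nu(0)\ge ap^{1/4}$ and $\sum_s\nu(s)\le b\nu(0)$.
\end{enumerate}
\end{definition}

Let $K=b^3/a^2$. Minimizing a cubic shows that, for $M,M'>0$ and $y\ge0$,
\begin{equation}\label{eq:cubic}
aM'y^3-bMy^2\ge-KM^3/(M')^2.
\end{equation}
In particular, $g_x\le K$. By (P1), $f_x(t)\ge0$ for $t\ge4\log(b/a)$, and $f_x(t)>-a$ for $t<-2\log(b/a)$. Hence, the infimum in (P2) is attained at some $t_x$ with $|t_x|\le4\log(b/a)$.

In words, a description of $X$ improves on a lossless one only if it is nearly lossless. The best improvement is $pg$, where $g=(g_0+g_1)/2$, and each value of $X$ contributes a part of it. The next result is proved in Appendix~\ref{app:adm}.

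\begin{prop}\label{prop:adm}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For Hamming distortion, the choice $S=0$, $\lambda=L$, indexed by all $L>0$, is admissible with $a=1$ and $b=5$.
\item Suppose that $\phi$ is not a multiple of $h$ and that, for some constant $C$,
\begin{equation}\label{eq:light}
\phi(q)\le C\big(q(1-q)\big)^{5/6},\qquad q\in[0,1].
\end{equation}
Then an admissible family exists.
\end{enumerate}
\end{prop}

For long blocks, we also need a bound on the dual total correlation of a nearly deterministic vector. Its proof is in Appendix~\ref{app:dtc}.

\begin{lemma}\label{lem:dtc}
Fix $\zeta\in(0,1)$. Let $p$ be sufficiently small, $m\le p^{-(1-\zeta)}$, and $\pi(x)=p^{|x|}/(1+p)^m$. Then every $X^m\sim P$ on $\{0,1\}^m$ satisfies
\begin{equation}
H(X^m)-\sum_jH(X_j|X_{\setminus j})\le\frac{12}\zeta\Big(\KL(P\|\pi)+(mp)^{3/2}\Big).
\end{equation}
\end{lemma}

\subsection{Converse Bound for a Uniform Target}\label{sec:unif}
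Fix an admissible family. Let $Y$ be the output of a binary symmetric channel with input $X$ and crossover probability $\eps$, and set
\begin{equation}\label{eq:params}
\eps=\frac{16Kp}L,\qquad \eta=\frac{K^2p}{a\,\nu(0)}.
\end{equation}
By (P3), $\eta=O(p^{3/4})$. We compare the cost $J$ with the benchmark $J_0$, where
\begin{equation}
J=R_1+(1-\eta)R_2+\lambda D,\qquad J_0=(1-\eta)H(X|S)-pg.
\end{equation}

Encoder~2 is slightly cheaper, so it should send an informative description $V$. It is too noisy to send a nearly lossless one economically. In Berger--Tung coding, $V$ then adds a conditionally independent perturbation to the log-likelihood ratio of encoder~1. The next result shows that this destroys most of the improvement for at least one of the two values of $X$.

\begin{prop}\label{prop:single}
For all large $L$, the following holds. If $U-X-Y-V$ is a Markov chain and $S$ is conditionally independent of $(U,Y,V)$ given $X$, then
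\begin{equation}\label{eq:single}
\eta H(X|V,S)+(1-\eta)I(Y;V|X)+G(X|U,V,S)\ge-pg+\frac{ap}4.
\end{equation}
\end{prop}
\begin{proof}
Expand $G(X|U,V,S)$ by \eqref{eq:identity} with $W=(U,V)$, for which $\ell_{(u,v)}=\ell_u+\ell_v$. Each $\ell_v$ is finite because $\eps>0$. Call $v$ \emph{moderate} if $|\ell_v|\le L/4$ and \emph{extreme} otherwise.

\smallskip\noindent\emph{Extreme values.} Let $r=\min_yP(y|v)$. Then $r*\eps=\sigma(-|\ell_v|)$, and concavity gives
\[
h(r*\eps)-h(r)\ge\eps(1-2r)\,h'(r*\eps)=\eps(1-2r)|\ell_v|\ge0.
\]
For extreme $v$ and large $L$, we have $r\le1/4$, so this is at least $\eps L/8$. Since $I(Y;V|X)=H(X|V)-H(Y|V)$ and $\eta\le1/2$,
\[
(1-\eta)I(Y;V|X)\ge\frac{\eps L}{16}\,\bbP[V\text{ extreme}]=pK\,\bbP[V\text{ extreme}].
\]
The term of \eqref{eq:identity} indexed by $(u,v)$ is at least $-pK\,P(u,v)$. Hence, $(1-\eta)I(Y;V|X)$ and the terms with extreme $v$ have a non-negative sum. If no moderate $v$ exists, we are done because $g\ge a$.

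\smallskip\noindent\emph{Moderate values.} For $\beta\in(0,1)$, let
\[
M_\beta=\sum_{v\text{ moderate}}P(v|0)^\beta P(v|1)^{1-\beta},
\]
where the conditioning is on $X$. If $|\ell_u|\le L/2$, then $L-|\ell_u+\ell_v|\ge L/4$, and the term is non-negative for large $L$. If $\ell_u>L/2$, the terms with this $u$ sum to
\[
\frac p2P(u|1)\sum_{v\text{ moderate}}P(v|1)f_1(L-\ell_u-\ell_v).
\]
The inner sum is at least $-g_1$. By (P1) and \eqref{eq:cubic} with $y=e^{(L-\ell_u)/4}$, it is also at least
\[
aM_{3/4}\,y^3-bM_{1/2}\,y^2\ge-KM_{1/2}^3/M_{3/4}^2.
\]
For $\ell_u<-L/2$, the factor is $\frac p2P(u|0)$, and the two corresponding bounds are $-g_0$ and $-KM_{1/2}^3/M_{1/4}^2$.

By the Cauchy--Schwarz inequality, $M_{1/4}M_{3/4}\ge M_{1/2}^2$. Thus, one of $M_{1/4}$ and $M_{3/4}$ is at least $M_{1/2}$. We use the second bound for the matching sign of $\ell_u$ and the first bound for the other sign. The moderate terms then sum to at least
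\begin{equation}\label{eq:mod}
-\frac p2\big(\max\{g_0,g_1\}+KM_{1/2}\big)\ge-pg+\frac{ap}2-\frac{pK}2M_{1/2}.
\end{equation}
Finally, with $q_V=P_{X|V}(1|V)$,
\begin{equation}\label{eq:inform}
\eta H(X|V,S)\stackrel{\rm(a)}{\ge}\eta\nu(0)H(X|V)\stackrel{\rm(b)}{\ge}\frac{2K^2p}a\,\bbE[q_V(1-q_V)]\stackrel{\rm(c)}{\ge}\frac{K^2p}{2a}M_{1/2}^2,
\end{equation}
where (a) holds because the event $\{S=0\}$ has probability $\nu(0)$ and is independent of $(X,V)$; (b) uses $h(q)\ge2q(1-q)$; and (c) uses Jensen's inequality and $\bbE[2\sqrt{q_V(1-q_V)}]\ge M_{1/2}$. Adding \eqref{eq:mod} and \eqref{eq:inform} and minimizing over $M_{1/2}$ gives $-pg+ap/2-ap/8$, which proves \eqref{eq:single}.
\end{proof}

\begin{theorem}\label{thm:convU}
For an admissible family, all large $L$, and every $m\ge1$, each tuple in $\cB_m$ satisfies
\begin{equation}\label{eq:convU}
J\ge J_0+\frac{ap}{4m}.
\end{equation}
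For the Hamming family, $\zeta\in(0,1)$, all $L\ge L_0(\zeta)$, and every $m\le p^{-(1-\zeta)}$, each tuple in $\cB_m$ satisfies
\begin{equation}\label{eq:convH}
J\ge J_0+\frac{\zeta p}{104}.
\end{equation}
\end{theorem}
\begin{proof}
Let $W=(U,V,S^m)$. Writing $J=\eta R_1+(1-\eta)(R_1+R_2)+\lambda D$ and using Lemma~\ref{lem:BT}, we get
\begin{equation}\label{eq:start}
m(J-J_0)\ge\Xi+\Lambda+mpg,
\end{equation}
where
\begin{align*}
\Xi&=\eta H(X^m|V,S^m)+(1-\eta)I(Y^m;V|X^m)\ge0,\\
\Lambda&=\lambda\textstyle\sum_j\phi(X_j|W)-H(X^m|W).
\end{align*}
Introduce the total correlation and the dual total correlation of the posterior,
\[
\TC=\sum_jH(X_j|W)-H(X^m|W),\qquad \DTC=H(X^m|W)-\sum_jH(X_j|W,X_{\setminus j}).
\]
Applying \eqref{eq:identity} to $(U,V,S_{\setminus j})$ shows that $G(X_j|W)\ge-pg$. Since $\Lambda=\sum_jG(X_j|W)+\TC$, it follows that
\begin{equation}\label{eq:TC}
m(J-J_0)\ge\TC.
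\end{equation}

Next, we condition on $X_{\setminus j}$, as in~\cite{WA,CW}:
\begin{align*}
\Xi+\Lambda+\DTC&\stackrel{\rm(a)}{\ge}\sum_j\Big[\eta H(X_j|V,S_j,X_{\setminus j})+(1-\eta)I(Y_j;V|X^m)+G(X_j|U,V,S_j,X_{\setminus j})\Big]\\
&\stackrel{\rm(b)}{\ge}-mpg+\frac{map}4.
\end{align*}
Here, (a) uses the chain rule, the independence of the $Y_j$'s given $X^m$, the concavity of $\phi$, and the fact that $S_{\setminus j}$ is independent of all the other variables given $X_{\setminus j}$. Step (b) is Proposition~\ref{prop:single}, whose hypotheses hold for $(U,X_j,Y_j,V,S_j)$ given each value of $X_{\setminus j}$. Therefore,
\begin{equation}\label{eq:DTC}
m(J-J_0)\ge\frac{map}4-\DTC.
\end{equation}
Now, $\TC+\DTC=\sum_jI(X_j;X_{\setminus j}|W)$, and each summand is at most $\TC$ by subadditivity of entropy. This gives the standard inequality $\DTC\le(m-1)\TC$. Together with \eqref{eq:TC} and \eqref{eq:DTC}, it yields \eqref{eq:convU}.

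For the Hamming family, let $\hat x(w)$ be the symbolwise most likely estimate of $X^m$, and let $P_w$ be the law of $X^m\oplus\hat x(w)$ given $W=w$. Since $\lambda=L$, we have $\Lambda+m\log(1+p)=\bbE[\KL(P_W\|\pi)]$. As $g\ge1$, \eqref{eq:start} shows that this expectation is at most $m(J-J_0)$. Lemma~\ref{lem:dtc} and \eqref{eq:DTC} now give, for large $L$,
\[
\frac{13}\zeta\,m(J-J_0)\ge\frac{mp}4-\frac{12}\zeta(mp)^{3/2}\ge\frac{mp}8,
\]
where the last step uses $mp\le p^\zeta$. This is \eqref{eq:convH}.
\end{proof}

\subsection{Converse Bound for an Imbalanced Target}\label{sec:imb}
If \eqref{eq:light} fails for every $C$, then, after possibly exchanging the labels $0$ and $1$,
\begin{equation}\label{eq:heavy}
\phi(\eps)\ge\eps^{5/6}\quad\text{along a sequence }\eps\downarrow0.
\end{equation}
In this case, we use two encoders and redefine the parameters. Let $p=\eps^{9/10}$ and $X\sim\Bern(p)$. Let $Y\le X$, with $\bbP[X=1,Y=0]=\eps$. For fixed $\lambda>0$ and $m$, put $\mu=\log^2(1/p)$ and
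\begin{equation}
J'=(1+\mu)R_1+R_2+\lambda D,\qquad \bar g=\max_r\Big\{H(r)-\lambda\sum_{j=1}^m\phi(r_j)\Big\}\ge0,
\end{equation}
where $r$ ranges over the probability vectors of length $m$.

\begin{theorem}\label{thm:convI}
As $\eps\downarrow0$ along the sequence in \eqref{eq:heavy}, it holds that $\inf_{\cB_m}J'\ge h(p)-p\bar g-o(p)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:BT},
\begin{equation}\label{eq:startI}
mJ'\ge mh(p)-H(X^m|U,V)+\mu I(X^m;U|V)+\lambda\sum_j\phi(X_j|U,V).
\end{equation}
Let $\cU_j=\{u:P(u|e_j)\le P(u|\bz)/2\}$. There are two cases.

\smallskip\noindent\emph{Case 1: $\bbP[U\in\cU_j|X^m=\bz]<1/2$ for some $j$.} Condition on $X_{\setminus j}=\bz$, which has probability at least $3/4$ for small $\eps$. For each $v$, we then have $\bbP[X_j=1,V=v]\ge\eps P_{V|Y^m}(v|\bz)$ and $\bbP[X_j=0,V=v]\le P_{V|Y^m}(v|\bz)$. Hence, when $U\notin\cU_j$, the posterior odds of $X_j=1$ given $(U,V)$ are at least $\eps/2$. This event has probability at least $(1-p)/2$, while the posterior exceeds $1/2$ with probability at most $2p$. The posterior thus lies in $[\eps/3,1/2]$ with probability at least $1/3$.

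On that interval, $\phi\ge\phi(\eps)/3$ by concavity. It follows that $\phi(X_j|U,V)\ge\phi(X_j|U,V,X_{\setminus j})\ge\phi(\eps)/12$. By \eqref{eq:heavy}, $mJ'\ge\lambda\eps^{5/6}/12\ge mh(p)$ for small $\eps$.

\smallskip\noindent\emph{Case 2: $\bbP[U\in\cU_j|X^m=\bz]\ge1/2$ for all $j$.} The laws $P(\cdot|\bz)$ and $P(\cdot|e_j)$ of $U$ are then at total variation distance at least $1/4$. By Pinsker's inequality, a $\Bern(q)$ input to the channel with these two rows has mutual information at least $2q(1-q)/16\ge\min\{q,1-q\}/16$. Therefore,
\[
I(X^m;U|V)\ge I(X_j;U|V,X_{\setminus j})\ge\frac1{16}\sum_v\min\{P_{X^mV}(\bz,v),P_{X^mV}(e_j,v)\}.
\]
Summing over $j$ shows that $1\{X^m\ne\bz\}$ can be guessed from $V$ with error probability $P_e\le16m\,I(X^m;U|V)+m^2p^2$. Let $\Theta=\min\{|X^m|,2\}$. Fano's inequality and the bound $h(y)\le cy+e^{-c}$ with $c=\mu/(16m)$ give
\[
H(\Theta|V)\le h(P_e)+h(\bbP[\Theta=2])\le\mu I(X^m;U|V)+o(p).
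\]
Given $\Theta=1$, the posterior of $X^m$ is a probability vector on $\{e_1,\dots,e_m\}$. Hence,
\begin{align*}
H(X^m|U,V)-\lambda\sum_j\phi(X_j|U,V)&\le H(\Theta|V)+H(X^m|U,V,\Theta)-\lambda\sum_j\phi(X_j|U,V,\Theta)\\
&\le\mu I(X^m;U|V)+mp\bar g+o(p).
\end{align*}
The error terms do not depend on $(U,V)$. Substituting into \eqref{eq:startI} completes the proof.
\end{proof}

\section{Achievability}\label{sec:ach}
Following~\cite{WKA,SP}, both encoders run the same finite-length quantizer. The two outputs are then treated as the source pair of a lossless helper problem~\cite{Wyner,AK}. The description of encoder~2 is thus almost a degraded version of that of encoder~1, and the perturbation behind Proposition~\ref{prop:single} is absent.

We need a quantizer whose redundancy does not grow with the blocklength when the expected number of altered symbols is fixed. It is supplied by the following variant of channel simulation by rejection sampling~\cite{HJMR,LE}.

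\begin{lemma}\label{lem:quant}
Let $(X,U)$ be finite-valued, with $P_X$ of full support, and let $B=\big\lceil\log\frac{P_{U|X}(U|X)}{P_U(U)}\big\rceil$. There is a random function $Q$, independent of $X$, such that $Q(x)\sim P_{U|X}(\cdot|x)$ for every $x$ and
\begin{equation}
H(Q(X)|Q)\le I(X;U)+2H(B)+2.
\end{equation}
\end{lemma}
\begin{proof}
Draw an i.i.d.\ list $\bar U_1,\bar U_2,\dots$ from $P_U$ and, independently, $B_x\sim P_{B|X}(\cdot|x)$ for each $x$. We have $P_{U|XB}(u|x,i)\le e^iP_U(u)/P_{B|X}(i|x)$. Given $B_x=i$, rejection sampling therefore selects an index $C_x$ of mean $e^i/P_{B|X}(i|x)$ with $\bar U_{C_x}\sim P_{U|XB}(\cdot|x,i)$. Set $Q(x)=\bar U_{C_x}$, which has the required law.

By Bayes' rule, $\bbE[C_X|B_X=i]\le e^i/P_B(i)$. A positive integer variable $C$ satisfies $H(C)\le1+\log\bbE[C]$. Thus,
\[
H(C_X)\le H(B)+H(C_X|B_X)\le2H(B)+1+\bbE[B]\le I(X;U)+2H(B)+2.
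\]
If $\Omega$ denotes all the randomness used to build $Q$, then $H(Q(X)|Q)=H(Q(X)|\Omega)\le H(C_X)$.
\end{proof}

\begin{prop}\label{prop:scheme}
Fix a binary test channel $P_{U|X}$, a length $n$, and an independent $Z\sim\Bern(q)$ with $q\in[0,1/2]$. Take $Q$ and $B$ from Lemma~\ref{lem:quant} applied to $n$ i.i.d.\ copies of $(X,U)$, and let $\theta=\frac1n\bbE|Q(X^n)\oplus Q(Y^n)|$. Then $\cB_n$ contains a tuple with $D=\phi(X|U,S)$ and
\begin{align}
R_1&\le H(U|U\oplus Z,S)+h(\theta),\label{eq:R1}\\
R_1+R_2&\le I(X;U|S)+\frac{2H(B)+2}n+h(q*\theta)-h(q).\label{eq:Rsum}
\end{align}
\end{prop}
\begin{proof}
\emph{Compressors.} Let $T=Q$. The three descriptions are $U^n=Q(X^n)$, $V^n=Q(Y^n)\oplus Z^n$, and $S^n$, where $Z^n$ is i.i.d.\ $\Bern(q)$. The constraints \eqref{eq:BTrate} hold with $R_3$ large and
\[
nR_1=H(U^n|V^n,S^n,Q),\qquad nR_2=H(V^n|S^n,Q)-nh(q).
\]

\smallskip\noindent\emph{Decompressor.} After averaging over $Q$, the triples $(X_j,U_j,S_j)$ are i.i.d.\ copies of $(X,U,S)$. Estimating $X_j$ from $(U_j,S_j)$ gives the stated distortion.

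\smallskip\noindent\emph{Rate analysis.} Let $E^n=Q(X^n)\oplus Q(Y^n)$, so that $V_j=U_j\oplus E_j\oplus Z_j$. Then $H(U_j|V_j,S_j)\le H(E_j)+H(U_j|U_j\oplus Z_j,S_j)$. Summing over $j$ and using the concavity of $h$ gives \eqref{eq:R1}. Moreover,
\begin{align*}
n(R_1+R_2)&=H(U^n|Q)-I(U^n;S^n|Q)+H(V^n|U^n,S^n,Q)-nh(q)\\
&\le nI(X;U)+2H(B)+2-nI(U;S)+nh(q*\theta)-nh(q).
\end{align*}
The inequality uses Lemma~\ref{lem:quant}, the bound $I(U^n;S^n|Q)=I(U^n,Q;S^n)\ge nI(U;S)$, and $H(V^n|U^n)\le\sum_jH(E_j\oplus Z_j)$. Since $I(X;U)-I(U;S)=I(X;U|S)$, we obtain \eqref{eq:Rsum}.
\end{proof}

\begin{theorem}\label{thm:ach}
Fix $\delta>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In the setting of Section~\ref{sec:unif}, there is a constant $k$ such that, for all large $L$, the region $\cB_{\lceil k/p\rceil}$ contains a tuple with $J\le J_0+\delta p$.
\item In the setting of Section~\ref{sec:imb}, fix $q_\star\in(0,1)$. For all small $\eps$, the region $\cR$ contains a tuple with $J'\le h(p)+pG(q_\star)/q_\star+\delta p$.
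\end{enumerate}
\end{theorem}
\begin{proof}
We use Proposition~\ref{prop:scheme} with $n=\lceil k/p\rceil$ and $k\ge2$. The constants in $O(\cdot)$ do not depend on $k$ or $p$, and $o(\cdot)$ refers to $p\to0$ with $k$ fixed.

(i) Choose $U$ such that $\bbP[X\ne u|U=u]=\sigma(t_u-L)$ for $u\in\{0,1\}$, where $t_u$ minimizes $f_u$. Since $t_0$ and $t_1$ are bounded, $\bbP[U\ne x|X=x]=\Theta(p)$ for both $x$. By \eqref{eq:identity},
\[
G(X|U,S)=-pg+O(p^2).
\]
The information density of the block is $n\log2+\sum_j\log P_{X|U}(X_j|U_j)$. The numbers of pairs $(X_j,U_j)$ equal to $(0,1)$ and to $(1,0)$ have means $O(k)$, and hence entropies $O(\log k)$. Given these numbers, the density lies in an interval of length $O(np)=O(k)$. Thus, $H(B)=O(\log k)$.

For every $x^n$, we have $\bbE|Q(x^n)\oplus x^n|=O(k)$. The two quantizer outputs agree if $X^n=Y^n$, and $\bbP[X^n\ne Y^n]\le n\eps$. The triangle inequality therefore gives $\theta=O(k\eps)$. With $q=1/k$,
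\[
h(q*\theta)-h(q)\le\theta\log k=o(p).
\]
Furthermore, $H(X|U,S)\le H(U\oplus X)=O(pL)$. Using $h(y)\le2\sqrt{y(1-y)}$ and (P3),
\[
H(U|U\oplus Z,S)\le H(U\oplus X)+H(X|X\oplus Z,S)\le O(pL)+2\sqrt q\sum_s\nu(s)\le O(pL)+\frac{2b\,\nu(0)}{\sqrt k}.
\]
Since $\eta=O(p^{3/4})$ and $\eta\nu(0)=K^2p/a$, we get $\eta R_1\le O(p/\sqrt k)+o(p)$. Altogether,
\begin{align*}
J&\le(1-\eta)H(X|S)+G(X|U,S)+\eta H(X|U,S)+\eta R_1+O\Big(\frac{p\log k}k\Big)+o(p)\\
&\le J_0+O(p/\sqrt k)+o(p).
\end{align*}
It remains to take $k$ large, and then $L$ large.

(ii) Choose $U\ge X$ with $\bbP[X=1|U=1]=q_\star$, so that $I(X;U)+\lambda\phi(X|U)=h(p)+pG(q_\star)/q_\star$. The information density is determined by the numbers of pairs equal to $(1,1)$ and to $(0,1)$, whose means are $O(k)$. Again, $H(B)=O(\log k)$. We have $\bbE|Q(x^n)|\le|x^n|+O(k)$ and $|Y^n|\le|X^n|$, so
\[
n\theta\le\sum_j\bbE\big[1\{X_j\ne Y_j\}\big(2|X^n|+O(k)\big)\big]=O(nk\eps).
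\]
As $p=\eps^{9/10}$, this gives $(1+\mu)h(\theta)=o(p)$. With $q=0$, Proposition~\ref{prop:scheme} yields
\[
J'\le h(p)+pG(q_\star)/q_\star+O\Big(\frac{p\log k}k\Big)+o(p),
\]
and the claim follows for large $k$.
\end{proof}

\section{Characterization, Comparisons, and Examples}\label{sec:main}
\subsection{Characterization}
Larger alphabets reduce to the binary one through the next lemma, which is proved in Appendix~\ref{app:red}.

\begin{lemma}\label{lem:red}
If a loss is not logarithmic, then there are distributions $P_0$ and $P_1$ on $\cX$ with disjoint supports such that
\begin{equation}\label{eq:segment}
\phi(q)=\Phi\big((1-q)P_0+qP_1\big)-(1-q)\Phi(P_0)-q\Phi(P_1)
\end{equation}
is not a multiple of $h(q)$.
\end{lemma}

\begin{theorem}\label{thm:main}
For a loss $\sfd:\cX\times\hat\cX\to[0,\infty)$ with $2\le|\cX|<\infty$, the following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=*]
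\item the loss is logarithmic;
\item $\cB_1=\cR$ for every CEO problem;
\item there is an $m$ such that $\cB_m=\cR$ for every CEO problem with at most three encoders.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is the theorem of Courtade and Weissman~\cite{CW}, and (ii)$\Rightarrow$(iii) is immediate. Suppose that the loss is not logarithmic, and fix $m$. We construct a problem with $\cB_m\ne\cR$.

First, let $\cX=\{0,1\}$. If \eqref{eq:light} holds, Proposition~\ref{prop:adm} provides an admissible family. For large $L$, Theorem~\ref{thm:ach}(i) with $\delta=a/(8m)$ gives an achievable tuple that violates \eqref{eq:convU}.

Otherwise, we may assume \eqref{eq:heavy}. Choose $\lambda>0$ so small that $G(1/2)<0$. We claim that some $q_\star\in(0,1)$ satisfies
\begin{equation}\label{eq:qstar}
-G(q_\star)/q_\star>\bar g.
\end{equation}
If $\bar g=0$, take $q_\star=1/2$. If $\bar g>0$, a maximizer $r$ in its definition is not a point mass. Hence, $\sum_jh(r_j)>H(r)$, which gives $-\sum_jG(r_j)>\bar g\sum_jr_j$. Some $r_j\in(0,1)$ then satisfies \eqref{eq:qstar}. Theorems~\ref{thm:convI} and~\ref{thm:ach}(ii) now show that $\cB_m\ne\cR$ for all small $\eps$ in the sequence.

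For general $\cX$, take $P_0$ and $P_1$ from Lemma~\ref{lem:red}. The function in \eqref{eq:segment} is the Bayes risk of the binary loss $\sfd'(i;\hat x)=\sum_xP_i(x)\sfd(x;\hat x)-\Phi(P_i)$. Take a counterexample for $\sfd'$ with binary target $X'$, and draw $X$ from $P_{X'}$, that is, from $P_0$ if $X'=0$ and from $P_1$ if $X'=1$. Since $X'$ is a function of $X$, the observations are conditionally independent given $X$. Every posterior of $X$ based on the observations is a mixture of $P_0$ and $P_1$. Consequently, passing from $X'$ to $X$ translates both $\cR$ and $\cB_m$ by the same constant in the coordinate $D$, and they remain different.
\end{proof}

\begin{remark}\label{rem:noisy}
The observation channels in these counterexamples can be made strictly positive. Degrading the observations cannot enlarge $\cB_m$. On the other hand, some fixed code operates outside the closed set $\cB_m$, and its distortion is continuous in the channels. Adding a little independent noise to each observation thus preserves the gap.
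\end{remark}

\subsection{Examples}
We first return to Definition~\ref{def:focal}.

\begin{cor}\label{cor:focal}
Consider the per-symbol focal loss on a finite alphabet with at least two symbols, with positive weights $\omega$. If $\gamma>0$ or $\omega$ is not constant, then for every $m$ there is a CEO problem with at most three encoders for which $\cB_m\ne\cR$.
\end{cor}
\begin{proof}
Take two symbols, with weights $\omega_0$ and $\omega_1$. On distributions supported on them, the Bayes risk is
\[
\phi(q)=\inf_{0<z<1}\Big\{(1-q)\omega_0z^\gamma\log\frac1{1-z}+q\omega_1(1-z)^\gamma\log\frac1z\Big\}.
\]
Let $\beta=1/(1+\gamma)$ and $q\downarrow0$. The choice $z=q^\beta$ shows that $\phi(q)=O(q\log(1/q))$. The first term is at least $(1-q)\omega_0z^{1+\gamma}$, so only $z\le q^{\beta/2}$ matters. In this range, the objective equals $(1+O(q^{\beta/2}))\big(\omega_0z^{1+\gamma}+q\omega_1\log(1/z)\big)$. The second factor is minimized at $z^{1+\gamma}=\beta\omega_1q/\omega_0$, whence
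\[
\phi(q)=\beta\omega_1q\Big(\log\frac1q+1+\log\frac{\omega_0}{\beta\omega_1}\Big)+o(q).
\]
Since $h(q)=q(\log(1/q)+1)+o(q)$, the identity $\phi=ch$ forces $\omega_0=\beta\omega_1$. By symmetry, it also forces $\omega_1=\beta\omega_0$. Hence, $\gamma=0$ and $\omega_0=\omega_1$. The claim now follows from Theorem~\ref{thm:main}.
\end{proof}

The second example is the doubly symmetric binary source. Let $X$ be a uniform bit, and let $Y$ differ from $X$ with probability $\eps$, independently of $X$. Two encoders observe $X$ and $Y$, and $X$ is reconstructed under Hamming distortion. Let $R^*(R_2,D)$ and $R^{(m)}(R_2,D)$ be the least values of $R_1$ in $\cR$ and in $\cB_m$. The worst-case rate loss is
\begin{equation}
\Delta_m(\eps)=\sup_{R_2,D\ge0}\big\{R^{(m)}(R_2,D)-R^*(R_2,D)\big\}.
\end{equation}

\begin{theorem}\label{thm:dsbs}
For each $\zeta\in(0,1)$, there is an $\eps_0>0$ such that, for $0<\eps<\eps_0$ and $1\le m\le\eps^{-(1-\zeta)}$,
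\begin{equation}
10^{-6}\,\zeta\,h(\eps)\le\Delta_m(\eps)\le2h(\eps).
\end{equation}
\end{theorem}
\begin{proof}
For the Hamming family, $K=125$, and \eqref{eq:params} reads $\eps=2000e^{-L}/L$. Every small $\eps$ has this form. Moreover, $h(\eps)=(2000+o(1))p$, and $\eps^{-(1-\zeta)}\le p^{-(1-\zeta/2)}$ for large $L$. By \eqref{eq:convH}, all tuples in $\cB_m$ satisfy $J\ge J_0+\zeta p/208$. By Theorem~\ref{thm:ach}(i), some achievable $(R_1,R_2,D)$ satisfies $J\le J_0+\zeta p/416$. At this $(R_2,D)$, we get $R^{(m)}-R^*\ge\zeta p/416$, which implies the lower bound.

For the upper bound, we may assume that $D\le1/2$. Let $R(D)=\log2-h(D)$. The point-to-point converse gives $R^*(R_2,D)\ge[R(D)-R_2]^+$. The region $\cB_1$ contains $(R(D),0,D)$. It also contains a point $(r_1,r_2,D)$ with $r_1\le h(\eps)$ and $r_1+r_2\le R(D)+2h(\eps)$. For $D<\eps$, take $(r_1,r_2)=(h(\eps),\log2)$. For $D\ge\eps$, take $(0,\log2-h(D'))$ with $D'*\eps=D$, and use $h(D)\le h(D')+h(\eps)$. Time sharing between the two points gives $R^{(m)}(R_2,D)\le[R(D)-R_2]^++2h(\eps)$.
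\end{proof}

The tuple used for the lower bound has $D=\Theta(h(\eps))$, and it lies in $\cB_n$ for some $n=O(1/h(\eps))$. The block length that Berger--Tung coding needs to reach it is therefore $\eps^{-1+o(1)}$ in the following sense: it is $O(1/\eps)$ and exceeds $\eps^{-(1-\zeta)}$, where $\zeta$ can be chosen arbitrarily small in advance.

The estimate of $X$ also reproduces $Y$ within distortion $D+\eps$. Hence, for small $\eps$, the Berger--Tung bound also fails for the classical two-terminal problem at the Hamming distortions $(D,D+\eps)$. In particular, the low-distortion threshold of~\cite{CSX1} is $O(\eps\log(1/\eps))$ for this source.

\section{Conclusion}\label{sec:concl}
Among finite-valued per-symbol losses on finite alphabets, only the logarithmic ones allow a Berger--Tung bound of fixed block length to solve all CEO problems. Any focusing and any unequal class weighting break this property, already for binary labels. The same mechanism defeats the bound for a highly correlated doubly symmetric binary source under Hamming distortion.

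We have not determined the CEO region under the focal loss, and our results do not exclude a single-letter description of a different form. It is also open whether two encoders always suffice in Theorem~\ref{thm:main}, and whether the bound can fail for a uniform bit observed through identical binary symmetric channels. Finally, the constants in Theorem~\ref{thm:dsbs} were not optimized, and the largest crossover probability at which the bound fails is unknown.

\appendices

\section{Proof of Proposition~\ref{prop:adm}}\label{app:adm}
(i) Here $\nu(0)=1$, so (P3) holds, and $\phi(q)=\min\{q,1-q\}$. Put $z=L-t\ge0$ and $y=e^{-z}\le1$. Then $\phi(\sigma(z))/\sigma(z)=y$ and $h(\sigma(z))/\sigma(z)=zy+(1+y)\log(1+y)$. Hence,
\[
f_0(t)=f_1(t)=e^L\,\frac{G(\sigma(z))}{\sigma(z)}=e^t\Big(t-\frac{(1+y)\log(1+y)}y\Big).
\]
The last fraction lies in $[1,2]$. Thus, $f_x(0)\le-1$, which is (P2), and $f_x(t)\ge e^t(t-2)$. For $t\ge3$, this is at least $e^{3t/4}$. For $t\le3$, we have $e^{t/2}(t-2)-e^{t/4}\ge-2-e^{3/4}\ge-5$. Together, these give (P1).

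(ii) \emph{Choice of $\lambda$.} Let $\kappa=\inf_{0<q<1}\phi(q)/h(q)$ and $\psi=\phi-\kappa h$. The function $\psi$ is continuous, non-negative, and not identically zero. Hence, $\hat\psi\ge c_0>0$ on some interval $[z_0,z_0+\tau]$ with $\tau>0$. Both $\phi$ and $h$ satisfy a bound of the form \eqref{eq:light}, so $\hat\phi(z)$ and $\hat h(z)$ are $O(e^{-|z|/3})$. There is thus a constant $C_0$ with
\begin{equation}\label{eq:C0}
\sum_{s\in\tau\mathbb Z}e^{|\ell+s|/4}\big(\hat\phi(\ell+s)+\hat h(\ell+s)\big)\le C_0\qquad\text{for all }\ell\in\mathbb R.
\end{equation}
Set
\[
t_\star=|z_0|+\tau,\qquad\vartheta=\frac{c_0e^{-t_\star/4}}{2C_0},\qquad\lambda=\frac1{\kappa+\vartheta}.
\]
Then $G=\lambda(\psi-\vartheta h)$. By the definition of $\kappa$, there is a $z_\star$ with $\hat G(z_\star)<0$.

\smallskip\noindent\emph{Choice of $\nu$.} Take $\rho\in(0,1]$ such that $\rho\lambda C_0e^{|z_\star|/4}\le|\hat G(z_\star)|/2$. For $L$ a positive multiple of $\tau$, define
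\[
\nu(s)=\frac{e^{-L/2}}{Z_L}\Big(\rho e^{(L-|s|)/4}+1\{|s|=L\}\Big),\qquad s\in\tau\mathbb Z\cap[-L,L],
\]
where $Z_L$ makes $\sum_s\nu(s)e^{s/2}=1$. Summing geometric series shows that $1\le Z_L\le\bar Z$, with $\bar Z$ depending only on $\tau$. We have $\nu(0)=\rho p^{1/4}/Z_L$ and $\nu(s)\le(1+1/\rho)\nu(0)e^{-|s|/4}$. This gives (P3).

For $t\le L$, let $\ell=L-t$ if $x=1$, and $\ell=t-L$ if $x=0$. Then
\begin{equation}\label{eq:fx}
Z_Lf_x(t)=e^{t/2}\big(\rho\Sigma+\hat G(\ell-L)+\hat G(\ell+L)\big),\qquad\Sigma=\sum_{s\in\tau\mathbb Z,\,|s|\le L}e^{(L-|s|)/4}\hat G(\ell+s).
\end{equation}
Since $L-|s|=t+|\ell|-|s|$, we have $t-|\ell+s|\le L-|s|\le t+|\ell+s|$. By \eqref{eq:C0},
\begin{equation}\label{eq:Sigma}
-\lambda\vartheta C_0e^{t/4}\le\Sigma\le\lambda C_0e^{t/4}.
\end{equation}

\smallskip\noindent\emph{Property (P1).} Some $s\in\tau\mathbb Z$ satisfies $\ell+s\in[z_0,z_0+\tau]$. If $t\ge t_\star$, then $|s|\le|\ell|+t_\star\le L$, so this $s$ occurs in $\Sigma$. Keeping its $\hat\psi$ term gives
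\[
\Sigma\ge\lambda\big(c_0e^{-t_\star/4}-\vartheta C_0\big)e^{t/4}=\lambda\vartheta C_0e^{t/4}.
\]
For $t<t_\star$, we use \eqref{eq:Sigma} instead. Since $\hat G\ge-\hat h\ge-2$, we obtain for all $t\le L$ that
\[
Z_Lf_x(t)\ge\rho\lambda\vartheta C_0\big(e^{3t/4}-2e^{t_\star/4}e^{t/2}\big)-4e^{t/2}.
\]

\smallskip\noindent\emph{Property (P2).} Take $t=-z_\star$ if $x=1$, and $t=z_\star$ if $x=0$. One of the last two terms in the parentheses in \eqref{eq:fx} equals $\hat G(z_\star)$, and the other tends to zero as $L\to\infty$. By \eqref{eq:Sigma} and the choice of $\rho$, we have $\rho\Sigma\le|\hat G(z_\star)|/2$. For large $L$, it follows that
\[
f_x(t)\le-\frac{e^{-|z_\star|/2}\,|\hat G(z_\star)|}{4\bar Z}.
\]
None of the constants above depends on $L$. Hence, (P1)--(P3) hold with $a$ small enough and $b$ large enough.

\section{Proof of Lemma~\ref{lem:dtc}}\label{app:dtc}
Let $L=\log(1/p)$, $\xi=mp\le p^\zeta$, and $\delta=\KL(P\|\pi)+\xi^{3/2}$. Put $\beta=\frac14\log(1/\xi)\ge\zeta L/4$, which is at least $1$ for small $p$. Let $F(x)=|x|\,1\{|x|\ge2\}$. We have $\sum_{|x|=i}p^{|x|}\le\xi^i/i!$, and $\sum_{i\ge2}y^i/i!\le y^2$ for $y\in[0,1]$. The Donsker--Varadhan inequality therefore gives
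\[
\beta\,\bbE_P[F]\le\KL(P\|\pi)+\log\bbE_\pi[e^{\beta F}]\le\KL(P\|\pi)+(\xi e^\beta)^2=\delta.
\]
Hence, $\bbP[|X^m|\ge2]\le\delta$ and $L\,\bbE_P[F]\le4\delta/\zeta$.

Let $w=1-P(\bz)$ and $w_j=P(e_j)$. We use $P(\bz)\log(1/P(\bz))\le w$ and, for $|x|\ge2$, the inequality
\begin{equation}\label{eq:elem}
P(x)\log\frac1{P(x)}\le P(x)\,|x|L+p^{|x|},
\end{equation}
which holds for every $x$. This gives
\begin{equation}\label{eq:Hbound}
H(X^m)\le w+\sum_jw_j\log\frac1{w_j}+\frac{5\delta}\zeta.
\end{equation}

Suppose that $w\le1/2$. Keeping only the event $X_{\setminus j}=\bz$, and using $1-w\le P(\bz)+w_j\le1$,
\begin{align*}
H(X_j|X_{\setminus j})&\ge w_j\log\frac{P(\bz)+w_j}{w_j}+P(\bz)\log\Big(1+\frac{w_j}{P(\bz)}\Big)\\
&\ge w_j\Big(\log\frac1{w_j}+\log(1-w)+1-w\Big)\ge w_j\Big(\log\frac1{w_j}+1-3w\Big).
\end{align*}
Subtracting these bounds from \eqref{eq:Hbound} leaves at most $\bbP[|X^m|\ge2]+3w^2+5\delta/\zeta$. Since $1-\pi(\bz)\le\xi$, Pinsker's inequality gives $w\le\xi+\sqrt{\KL(P\|\pi)/2}$, so $w^2\le2\delta$. The total is at most $12\delta/\zeta$.

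Suppose that $w>1/2$. Data processing gives $\delta\ge w\log(1/\xi)-\log2\ge\zeta(L+2)/4$ for small $p$. Applying \eqref{eq:elem} to the unit vectors in \eqref{eq:Hbound} yields $H(X^m)\le L+2+5\delta/\zeta\le9\delta/\zeta$, which again suffices.

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}
The claim is immediate for $|\cX|=2$, so let $|\cX|\ge3$. Suppose that \eqref{eq:segment} equals $c(P_0,P_1)h(q)$ for every pair with disjoint supports. Setting $q=1/2$ shows that $c$ is symmetric, non-negative, bounded, and continuous. We show that the classical grouping rule for entropy follows.

Fix $P_1,P_2,P_3$ with pairwise disjoint supports. Let $c_{ij}=c(P_i,P_j)$, and let
\[
u(r)=c\big(rP_1+(1-r)P_2,P_3\big),\qquad v(s)=c\big(P_1,(1-s)P_2+sP_3\big).
\]
For $r,s\in(0,1)$, put $w=(1-r)s$ and $r'=r/(1-w)$. Evaluate $\Phi$ at $rP_1+(1-r)(1-s)P_2+wP_3$ in two ways, splitting off either $P_3$ or $P_1$ first. This gives
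\[
c_{12}(1-w)h(r')+u(r')h(w)=c_{23}(1-r)h(s)+v(s)h(r).
\]
Subtract $c_{12}h(r)$, divide by $h(s)$, and let $s\downarrow0$. Since $(1-w)h(r')-h(r)=O(s)$ and $h(w)/h(s)\to1-r$, we find that
\[
(1-r)\big(u(r)-c_{23}\big)=h(r)\lim_{s\downarrow0}\frac{v(s)-c_{12}}{h(s)}.
\]
In particular, the limit exists, and it does not depend on $r$. As $r\uparrow1$, the ratio $h(r)/(1-r)$ diverges while $u$ stays bounded, so the limit is zero. Thus, $u\equiv c_{23}$ on $(0,1)$. Exchanging $P_1$ and $P_2$ gives $u\equiv c_{13}$.

It follows that $c$ takes a single value $c_\star$ on pairs of point masses. It also follows that $c(P,P')=c_\star$ whenever $P'$ is a point mass outside the support of $P$. Induction on the size of the support now gives $\Phi=c_\star H$, so the loss is logarithmic.

\end{document}
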